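\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{claim}{Claim}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf What Clipping Reveals in Federated Learning:\\ Identifying Every Client from the Global Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private Federated Learning (FL) clips the update of each client and uses secure aggregation to disclose only the sum. We ask what this sum reveals \emph{because of} the clipping. For linear regression with $N$ clients in dimension $d$, full-batch FedAvg without clipping discloses two pooled statistics and nothing else, however long it runs. We prove that clipping destroys this protection for all $N,d\ge2$. For almost every problem, the global models from $O(Nd)$ consecutive rounds in which all clients are clipped determine the local minimizer of every client, and its update map up to a scale factor. The server is honest, everyone participates in every round, and all hyperparameters are constant. The number of rounds is optimal up to an absolute constant. The proof shows that each round adjoins $N$ independent square roots to a field, and that a false explanation of the iterates has too small an algebraic degree to account for them. We also give a polynomial-time reconstruction for a server that chooses the broadcast models when $d\ge 2N$, and show that no fixed level of Gaussian noise restores the protection in the long run.
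\end{abstract}

\section{Introduction}

Two operations appear together in many private FL algorithms. \emph{Clipping} bounds the norm of each client's message, so that noise can be calibrated to give client-level differential privacy (DP)~\cite{geyer}. \emph{Secure aggregation} hides the individual messages and discloses their sum~\cite{bonawitz}. Each operation discards information, and one might expect the two together to hide at least as much as secure aggregation alone.

Zhang, Chen, Hong, Wu and Yi~\cite{zhang} studied how clipping affects the convergence of FedAvg, under a threat model in which only the aggregate is visible. For linear regression they wrote one round as a sum of clipped affine maps. They also gave an example in which clipping moves the limit point closer to the global optimum. Their example suggests that the clipped sum may contain information which the unclipped sum lacks. This leads to our question: \emph{how much do the iterates of clipped FedAvg reveal about the individual clients, and after how many rounds?}

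\noindent{\bf Contributions.} We answer this question for linear regression.

\noindent{\bf 1)} Without clipping, the aggregate is compatible with every value of a given client's minimizer. With either model clipping or difference clipping, the aggregate, as a function of the broadcast model, determines every client. This holds for every problem when $d\ge2$, and fails when $d=1$ (Claims~\ref{cl:none} and~\ref{cl:field}).

\noindent{\bf 2)} Our main result concerns a single honest run. For almost every problem, any window of more than $110Nd$ rounds in which all clients are clipped identifies all clients up to scale. No window of fewer than $N(d+2)/2$ such rounds does (Theorem~\ref{thm:main}).

\noindent{\bf 3)} If $d\ge 2N$, a server that chooses the broadcast models can split the sum into its $N$ terms in polynomial time, using $O(N^2)$ rounds (Claim~\ref{cl:active}). With Gaussian noise of any fixed variance, an honest run of unbounded length identifies every problem exactly (Theorem~\ref{thm:noise}).

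To our knowledge, these are the first results in which clipping is itself the cause of a failure of secure aggregation.

\subsection{Preliminaries \& Related Work}

Client $i\in[N]$ has the loss $f_i(x)=\frac12\norm{A_ix-y_i}^2$ on $\R^d$, with Hessian $H_i=A_i^\top A_i$ and minimizer $a_i$. We assume $0\prec\eta_lH_i\prec I$, where $\eta_l$ is the local stepsize. Starting from $x$, a run of $Q\ge1$ full-batch gradient steps changes the model by $-v_i(x)$, where
\[
v_i(x)=M_ix-b_i,\qquad M_i=I-(I-\eta_lH_i)^Q,\qquad b_i=M_ia_i .
\]
In the notation of~\cite{zhang}, $v_i=\Lambda_i\nabla f_i$. The map $(H_i,a_i)\mapsto(M_i,b_i)$ is a diffeomorphism onto $\{0\prec M\prec I\}\times\R^d$. We therefore describe a problem by $\theta=(v_1,\dots,v_N)$. The problems form an open set $\Theta\subset\R^{Np}$, where $p=d(d+3)/2$.

Let $\clip(y,c)=y\min\{1,c/\norm y\}$. With full participation and server stepsize $\eta_g>0$, one round is
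\begin{equation}\label{eq:alg}
x^{t+1}=x^t-\frac{\eta_g}{N}\Big(F_\theta(x^t)+\sum_{i=1}^Nz_i^t\Big),\qquad F_\theta(x)=\sum_{i=1}^N\clip(v_i(x),c),
\end{equation}
with independent $z_i^t\sim\mathcal N(0,\sigma^2I)$. Following~\cite{zhang}, we call this CE-FedAvg if $\sigma=0$ and DP-FedAvg if $\sigma>0$. Both use \emph{difference clipping}. Under \emph{model clipping}, client $i$ sends $\clip(x-v_i(x),c)$ instead. The values $N,Q,\eta_l,\eta_g,c$ are public.

\begin{defn}
Round $t$ is \emph{saturated} if $\norm{v_i(x^t)}>c$ for all $i$. Two problems are \emph{equivalent} if, after relabeling the clients, each $v_i'$ is a positive multiple of $v_i$.
\end{defn}

A saturated round of CE-FedAvg reads
\begin{equation}\label{eq:sat}
x^{t+1}=\Psi_\theta(x^t),\qquad \Psi_\theta(x)=x-\gamma\sum_{i=1}^N\frac{v_i(x)}{\norm{v_i(x)}},\qquad\gamma=\frac{\eta_gc}{N}.
\end{equation}
The map $\Psi_\theta$ depends only on the equivalence class of $\theta$. This class determines all the minimizers $a_i$ and the eigenspaces of all the $H_i$. For $Q=1$ it determines each pair $(A_i^\top A_i,A_i^\top y_i)$ up to a scalar.

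\underline{Reconstruction from individual messages:} The closest results are those of Driouich et al.~\cite{driouich} and Diana et al.~\cite{diana}. In the same regression setting without clipping, they recover $a_i$ from $d+1$ messages of client $i$, and show that $\Omega(d)$ messages can be necessary. Secure aggregation blocks their attack. We show that, with clipping, $O(d)$ rounds per client still carry this information, although no individual message is seen.

\underline{Attacks on secure aggregation:} Known attacks exploit changes in the set of participants~\cite{lam,so}, different models sent to different clients~\cite{pasquini}, fake clients and crafted weights~\cite{boenisch}, or the structure of a fully connected network layer~\cite{marchand}. None of these is present in~\eqref{eq:alg}. When attack papers consider clipping, they treat it as a defense to be overcome~\cite{boenisch,shrikanth}.

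\underline{Identifiability:} Sontag~\cite{sontag} showed that $2r+1$ generic experiments extract all the available information about an analytic system with $r$ parameters. Here $r$ is of order $Nd^2$, and the observed points cannot be chosen, since they form one orbit of the unknown map. Our argument uses the linear independence of square roots, a classical fact~\cite{besicovitch,lang}. Lemma~\ref{lem:tower} is analogous to Odoni's theorem that iterates of a generic polynomial have the largest possible Galois groups~\cite{odoni}.

\section{Leakage Issues of Clipping in FL}

We begin with a server that may broadcast any model $x$, the same to all clients, and that sees the noiseless aggregate.

\subsection{No Clipping versus Clipping}

\begin{claim}\label{cl:none}
Let $N\ge2$ and $c=\infty$. For every $\theta\in\Theta$ and $a\in\R^d$, there is a problem with the same aggregate $F_\theta$ in which client $1$ has minimizer $a$. If $Q\ge2$ and $H_1\ne H_2$, these problems do not all have the same global minimizer.
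\end{claim}
\begin{proof}
The aggregate is $(\sum_iM_i)x-\sum_iM_ia_i$. It is unchanged if we replace $a_1$ by $a$ and $a_2$ by $a_2+M_2^{-1}M_1(a_1-a)$. The global minimizer $(\sum_iH_i)^{-1}\sum_iH_ia_i$ then moves by
\[
\Big(\sum_iH_i\Big)^{-1}\big(H_1M_1^{-1}-H_2M_2^{-1}\big)M_1(a-a_1).
\]
For $Q\ge2$, the function $h/(1-(1-\eta_lh)^Q)=1/(\eta_l\sum_{j<Q}(1-\eta_lh)^j)$ is strictly increasing on $(0,1/\eta_l)$. Hence the middle factor is nonzero when $H_1\neq H_2$.
\end{proof}

\begin{claim}\label{cl:field}
Let $d\ge2$ and $0<c<\infty$. Under either clipping strategy, the aggregate as a function of $x$ determines the multiset $\{(H_i,a_i)\}_{i\in[N]}$.
\end{claim}
\begin{proof}
Since $M_i$ and $I-M_i$ are positive definite, every message has the form $\clip(B(x-z),c)$ with $B\succ0$, and $(B,z)$ determines $(H_i,a_i)$. If two different multisets give the same aggregate, then
\[
\sum_km_k\clip(B_k(x-z_k),c)\equiv0
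\]
for some distinct pairs $(B_k,z_k)$ and nonzero integers $m_k$. The ellipsoids $\norm{B_k(x-z_k)}=c$ are distinct. For $d\ge2$ they are connected analytic hypersurfaces, so each of the others meets the first in a nowhere dense subset of it. Take a point of the first that lies on no other. There the first term has a kink along the ray from $z_1$, while all other terms are smooth. This is a contradiction.
\end{proof}

\begin{rem}
The condition $d\ge2$ is needed, because $2\clip(y,c)=\clip(2y+c,c)+\clip(2y-c,c)$ for scalar $y$. Together, the two claims extend the observation of~\cite[Claim 2.2]{zhang} that clipping can help. For $Q\ge2$, the unclipped aggregate generally does not determine the global minimizer, whereas for $d\geq2$ the clipped aggregate always does. The use of kinks is familiar from the extraction of ReLU networks~\cite{milli}.
\end{rem}

\subsection{Efficient Reconstruction}

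The kinks may be hard to locate. The next procedure works where all clients are clipped and $F_\theta$ is smooth. It uses a shift identity in the spirit of ESPRIT~\cite{roy}, followed by simultaneous diagonalization~\cite{leurgans}.

\begin{claim}\label{cl:active}
Let $d\ge2N$, and fix $x\in\R^d$ and $\tau_0>0$. For almost every $\theta$ such that all clients are clipped on the segments $\{x+\tau e_k:0\le\tau\le\tau_0\}$, $k\in[d]$, a randomized server recovers, with probability one,
\begin{itemize}
\item all messages $\clip(v_i(x),c)$ from $O(N^2)$ rounds, and
\item the equivalence class of $\theta$ from $O(N^2d)$ rounds.
\end{itemize}
It solves polynomially many linear systems and eigenvalue problems of polynomial size, in exact arithmetic.
\end{claim}
\begin{proof}
Fix $k$. Put $w_i=v_i(x)$, $w_i'=M_ie_k$, $q_i(\tau)=\norm{w_i+\tau w_i'}^2$ and $s_i=q_i^{-1/2}$. Then
\[
F(\tau):=F_\theta(x+\tau e_k)/c=\sum_i(w_i+\tau w_i')s_i(\tau).
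\]
For almost every $\theta$, the $2N$ vectors $w_i,w_i'$ are linearly independent, and the irreducible quadratics $q_i$ are pairwise non-proportional. The products $\prod_{i\in S}s_i$, $S\subset[N]$, are then linearly independent over $\R(\tau)$.

Query $\tau=0$ and $m=3N(N+1)/2+1$ uniform random values of $\tau$. Each identity below lies in a fixed space of analytic functions of dimension at most $m$. Almost surely, it therefore holds identically once it holds at the queried values.

\emph{Step 1.} Solve $\ell'\cdot F(\tau)=\tau\,\ell\cdot F(\tau)$ for $\ell,\ell'\in\R^d$. Comparing coefficients shows that $\ell$ occurs in a solution exactly when $\ell\cdot w_i'=0$ for all $i$. The resulting functions $\ell\cdot F$ form $\spn\{s_i\}$. Choose a basis $g=Ls$, where $L$ is an unknown invertible matrix.

\emph{Step 2.} Solve $g^\top(C_0+\tau C_1+\tau^2C_2)g=\kappa$ for symmetric matrices $C_0,C_1,C_2$ and a scalar $\kappa$. Let $P(\tau)=L^\top(C_0+\tau C_1+\tau^2C_2)L$. By independence, $P$ is diagonal and $\sum_iP_{ii}/q_i=\kappa$. Thus each $P_{ii}$ is a constant multiple of $q_i$, and all multiples occur. So $C_0$ ranges over the matrices $L^{-\top}DL^{-1}$ with $D$ diagonal. For two random solutions $C_0,C_0'$, the eigenvectors of $C_0^{-1}C_0'$ are the columns of $L$, up to order and scale. This gives the functions $s_i(\tau)/s_i(0)$ at the queried values.

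\emph{Step 3.} Expand $F$ in the functions $s_i/s_i(0)$ and $\tau s_i/s_i(0)$. The coefficients are $w_i/\norm{w_i}$ and $M_ie_k/\norm{w_i}$.

One value of $k$ gives the messages. Repeating for all $k$, and matching clients by $w_i/\norm{w_i}$, gives $M_i/\norm{w_i}$ and then $a_i=x-M_i^{-1}w_i$.
\end{proof}

\section{Identification Analysis of Clipping-Enabled FedAvg}

From now on everyone follows the protocol. The observer sees only global models, so it may be the server or any participant.

\subsection{Round Complexity}

\begin{theorem}[Identification from an honest run]\label{thm:main}
Let $N,d\ge2$. Fix $Q,\eta_l,\eta_g$, a threshold $0<c<\infty$ and an initial model. For almost every $\theta\in\Theta$, the following holds for every window of $T$ consecutive saturated rounds of CE-FedAvg.
\begin{enumerate}
\item[(i)] If $T>110Nd$, then every $\theta'\in\Theta$ that satisfies $x^{t+1}=\Psi_{\theta'}(x^t)$ throughout the window is equivalent to $\theta$.
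\item[(ii)] If $T<N(d+2)/2$, then uncountably many inequivalent problems produce the same $T$ saturated rounds.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}, and we have not optimized the constant. The theorem applies almost surely when the data $(A_i,y_i)_{i\in[N]}$ have a joint density and satisfy $0\prec\eta_lH_i\prec I$. Part (i) says that an observer who fits~\eqref{eq:sat} to the window can obtain only the correct class.

Saturation occurs on open sets of problems. A round moves the model by at most $\eta_gc$, so the first $T$ rounds are saturated if $\min_i\norm{v_i(x^0)}>c(1+\eta_gT)$. Saturation is also the regime suggested by the experiments of~\cite{zhang}, which set $c$ to half the mean update norm and report concentrated norms for some architectures. If updates are normalized rather than clipped~\cite{das}, then~\eqref{eq:sat} holds in every round.

The proof compares two quantities. Each round introduces the $N$ square roots $\norm{v_i(x^t)}$, and we show that they multiply the degree of the field generated so far by $2^N$. Suppose that $\theta'$ gets $n$ clients wrong. If the new square roots remain independent after $\theta'$ is adjoined, then the equation for that round splits into one equation per client. Too many such equations force a wrong client to coincide with a true one. To avoid this, $\theta'$ needs algebraic degree $2^{\Omega(nT)}$. We show that its degree is $2^{O(nNd)}$.

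Identification is stable under small errors, such as rounding.

\begin{corollary}[Inexact observations]\label{cor:stable}
In the setting of Theorem~\ref{thm:main}(i), let $\mathcal K\subset\Theta$ be compact with $\theta\in\mathcal K$. Suppose that $\norm{\hat x^t-x^t}\le\zeta$ for the $T+1$ models of the window. Let $\hat\theta$ minimize $\max_t\norm{\hat x^{t+1}-\Psi_{\theta'}(\hat x^t)}$ over those $\theta'\in\mathcal K$ with $\norm{v_i'(\hat x^t)}\ge c$ for all $i$ and all rounds $t$ of the window. Then, after relabeling,
\[
\max_i\Big(\norm{\hat a_i-a_i}+\big\lVert\hat M_i/\tr\hat M_i-M_i/\tr M_i\big\rVert\Big)=O(\zeta)\qquad\text{as }\zeta\to0.
\]
The constant depends on the problem, the window and $\mathcal K$.
\end{corollary}

\subsection{Effect of the Privacy Noise}

Noise hides each single aggregate, but it also makes the iterates explore the whole space. In the long run this removes the need for saturation and genericity, and it resolves the scale factors.

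\begin{theorem}[Identification under DP-FedAvg]\label{thm:noise}
Let $d\ge2$, $0<c<\infty$ and $\sigma>0$. For every $\theta\in\Theta$ and every $x^0$, the sequence $(x^t)_{t\ge0}$ almost surely determines the multiset $\{(H_i,a_i)\}_{i\in[N]}$. For $c=\infty$, its law depends only on $\sum_iM_i$ and $\sum_ib_i$.
\end{theorem}
\begin{proof}
The last statement follows from~\eqref{eq:alg}. Let $c<\infty$. Then $F_\theta$ is bounded and continuous. Since $M_i\succ0$, we also have $x\cdot F_\theta(x)\to\infty$ as $\norm x\to\infty$. Hence $\mathbb E[\norm{x^{t+1}}^2\mid x^t]\le\norm{x^t}^2-1$ outside some ball. By optional stopping, the chain returns to this ball infinitely often. From there it enters any given ball $U$ in one step with probability bounded below, so it visits $U$ infinitely often.

The visit times are stopping times, so the noise vectors added at these times are i.i.d.\ with mean zero. Consider the running average of $\frac N{\eta_g}(x^t-x^{t+1})$ over the visits to $U$. By the strong law, all its limit points lie in the closed convex hull of $F_\theta(U)$. Almost surely this holds for all balls with rational center and radius, and this determines $F_\theta$. Now apply Claim~\ref{cl:field}.
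\end{proof}

Theorem~\ref{thm:noise} is consistent with the DP guarantee in~\cite[Theorem 3.2]{zhang}, where $\sigma^2$ grows with the number of rounds. It shows that secure aggregation offers no lasting protection once that privacy budget is exceeded.

\section{Conclusion}

In federated linear regression, clipping turns a sum that hides the clients into one that identifies them. An honest run does so after $\Theta(Nd)$ saturated rounds. Our results assume full participation, full-batch local steps and positive definite local Hessians. Theorem~\ref{thm:main} concerns information: we do not give an efficient algorithm for the passive observer, and we do not bound the constant in Corollary~\ref{cor:stable}. These two questions remain open, as does the round complexity when only some clients are clipped.

\appendix
\section{Appendix: Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:stable}}\label{app}

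Let $\cA$ be the $p$-dimensional space of affine maps $\R^d\to\R^d$ with symmetric linear part. The map $\Psi_\theta$ makes sense for every $\theta\in\cA^N$, at points where no $v_i$ vanishes. The product $y\cdot z=\sum_ky_kz_k$ is bilinear, also for complex vectors. We write $\wedge$ for the exterior product and identify $y\wedge z$ with $yz^\top-zy^\top$. Put $q_i=v_i\cdot v_i$ and $u_i=v_i/\sqrt{q_i}$. The derivative of $v/\sqrt{v\cdot v}$ with respect to $v$ in the direction $\delta$ is
\[
D_v[\delta]=(v\cdot v)^{-1/2}\,\delta-(v\cdot v)^{-3/2}(v\cdot\delta)\,v .
\]
Throughout, $T_0=6Nd$. We use three standard facts about a subfield $E$ of $\mathbb C$.
\begin{itemize}
\item \emph{Kummer theory}~\cite{lang}. Adjoining square roots of nonzero elements of $E$ gives an extension of degree $2^r$, where $r$ is the dimension of the span of their classes in $E^\times/(E^\times)^2$. Square roots of elements in distinct classes are linearly independent over $E$.
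\item \emph{Jacobian criterion}~\cite{lang}. Finitely many algebraic functions of independent variables generate a field whose transcendence degree over $E$ is the rank of their Jacobian matrix.
\item \emph{B\'ezout's inequality}~\cite{heintz}. A system of polynomial equations of degree at most $D$ in $m$ unknowns has at most $D^m$ isolated complex solutions. If its coefficients lie in $E$, each isolated solution therefore generates an extension of $E$ of degree at most $D^m$.
\end{itemize}

\subsection{Generic Orbits}

Let $\Bbbk=\mathbb Q(\gamma)$. Call $(\theta,x)\in\cA^N\times\R^d$ \emph{generic} if its $Np+d$ coordinates are algebraically independent over $\Bbbk$. Almost every pair is generic.

It suffices to treat windows that start at a generic pair. Indeed, a round of CE-FedAvg agrees piecewise with the maps
\[
x\mapsto x-\gamma\sum_{i\in S}u_i(x)-\frac{\eta_g}N\sum_{i\notin S}v_i(x),\qquad S\subset[N].
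\]
Each is analytic on the connected set $\R^d\setminus\{a_1,\dots,a_N\}$. Its Jacobian determinant tends at infinity to $\det(I-\frac{\eta_g}N\sum_{i\notin S}M_i)$, which is nonzero for almost every $\theta$. For such $\theta$, preimages of null sets are null. So for almost every $(\theta,x^0)$, all pairs $(\theta,x^t)$ are generic. The conclusions are invariant under a common translation of $x^0$ and the $a_i$. By Fubini's theorem, they then hold for each fixed $x^0$ and almost every $\theta$.

From now on, $(\theta,x^0)$ is generic and $x^{t+1}=\Psi_\theta(x^t)$. Let $R_t\subset\R$ be the $\Bbbk$-algebra generated by the coordinates of $(\theta,x^0)$ and the numbers $q_i(x^s)^{\pm1/2}$ with $i\in[N]$ and $s<t$. Let $E_t$ be its field of fractions. The coordinates of $x^t$ lie in $R_t$.

\begin{lemma}\label{lem:tower}
For every $t\ge0$, the pair $(\theta,x^t)$ is generic and $[E_{t+1}:E_t]=2^N$. Moreover, evaluation along any other real orbit, with parameters in $\cA^N$ and with $v_i(x^s)\ne0$ for all $i$ and $s<t$, is a well-defined homomorphism on $R_t$.
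\end{lemma}
\begin{proof}
Assume that $[E_{s+1}:E_s]=2^N$ for all $s<t$. Then the $2^N$ products of the square roots of round $s$ are linearly independent over $E_s$, so
\[
R_{s+1}\cong R_s[Y_1^{\pm1},\dots,Y_N^{\pm1}]\big/\big(Y_i^2-q_i(x^s):i\in[N]\big).
\]
This proves the last statement. In the same way, $R_t$ maps to the ring $\mathcal O$ of germs of real analytic functions of $(\theta,x^0)$ at the starting pair of such an orbit. This map is injective, because it is injective on $R_0$ and the domain $R_t$ is algebraic over $R_0$. So $E_t$ embeds in the fraction field of $\mathcal O$.

Fix $i$ and a unit vector $e$. Use the orbit with $v_i(x)=x$, $v_j(x)=e$ for $j\ne i$, and $x^0=tN\gamma e$. It has $x^s=(t-s)N\gamma e$ for $s\le t$. For $s<t$, the Jacobian of $\Psi_\theta$ at $x^s$ is $I-\gamma(I-ee^\top)/\norm{x^s}$, which is invertible since $N\ge2$. Hence $(\theta,x^t)$ is a system of local analytic coordinates, and its entries are algebraically independent in $E_t$.

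The pair $(\theta,y)$ with $y=v_i(x^t)$ is also a coordinate system, and $y=0$ at our point. The ring $\mathcal O$ is a unique factorization domain. In it, $q_i(x^t)=y\cdot y$ is irreducible because $d\ge2$, while $q_j(x^t)$ is a unit for $j\ne i$. So no product $\prod_{j\in S}q_j(x^t)$ with $i\in S$ is a square in $E_t$. As $i$ is arbitrary, Kummer theory gives $[E_{t+1}:E_t]=2^N$.
\end{proof}

In particular, a matrix with entries in $R_t$ has, on a generic orbit, at least the rank that it has on any other orbit. For the matrices below, the other orbit may use any stepsize $h>0$ in place of $\gamma$. Indeed, multiplying all points and the constant terms of all affine maps by $\gamma/h$ restores the stepsize and preserves these ranks.

\subsection{A Model Curve}

Let $(\lambda_1,\dots,\lambda_d)=(-1,3,5,\dots,2d-1)$, $M=\diag(\lambda)$, $v(x)=Mx$ and $q=v\cdot v$. Define a curve by
\[
x_k(s)=\xi_ks^{\lambda_k},\qquad\xi_1=\xi_d=1,\qquad\xi_k=\xi\quad(1<k<d),
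\]
where $\xi>0$ is small. It satisfies $s\,x'(s)=v(x(s))$. An affine function is determined by its restriction to the curve. A polynomial of degree at most $D$ in $x$ restricts to $s^{-D}$ times a polynomial of degree at most $2dD$ in $s$. Consequently,
\begin{equation}\label{eq:order}
\text{it vanishes identically on the curve, or to order at most $2dD$ at $s=1$.}
\end{equation}
The polynomial $s^2q(x(s))$ has degree $4d$ and tends to $1+(2d-1)^2s^{4d}$ as $\xi\to0$. For small $\xi$ it thus has $4d$ simple nonzero complex roots, which remain bounded. We call them \emph{the roots}.

\begin{lemma}\label{lem:rigid}
If $\delta\in\cA$ satisfies $\delta\wedge v=0$ at $x(s)$ for every root $s$, then $\delta$ is a multiple of $v$.
\end{lemma}
\begin{proof}
At a root, $v\ne0$ and $v\cdot v=0$, so also $\delta\cdot v=0$. Comparing degrees, we have $\delta\wedge v=q\Omega$ and $\delta\cdot v=\mu q$ on the curve, for a constant skew-symmetric matrix $\Omega$ and a constant $\mu$. Applying the first identity to $v$ gives $\delta=\mu v+\Omega v$ on the curve. Hence $\delta(x)=(\mu I+\Omega)Mx$ for all $x$. Symmetry of $\Omega M$ means $(\lambda_j+\lambda_k)\Omega_{jk}=0$ for all $j,k$, so $\Omega=0$.
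\end{proof}

The next lemma passes from the curve to discrete orbits.

\begin{lemma}\label{lem:transfer}
Let $\theta_\varepsilon\in\cA^N$ be analytic in $\varepsilon$, with $\theta_0=(v,\dots,v)$. Let $X_\varepsilon=-\sum_iu_i$ be the corresponding vector field. Let $G_\varepsilon[\delta](x)$ be vector-valued, linear in a finite-dimensional parameter $\delta$, and analytic in $(x,\varepsilon)$ near $(x(1),0)$. Suppose that for each $\delta\ne0$, the function $G_0[\delta](x(s))$ vanishes to order less than $m$ at $s=1$. Then for any distinct times $t_0,\dots,t_{m-1}$ there are $\varepsilon\ne0$ and $h>0$ such that $\delta\mapsto(G_\varepsilon[\delta](y^{t_j}))_{j<m}$ is injective, where $y^0=x(1)$ and $y^{t+1}=y^t+hX_\varepsilon(y^t)$.
\end{lemma}
\begin{proof}
Regard $X_\varepsilon$ as a derivation. Near $s=1$ the curve is a reparametrized integral curve of $X_0$. So the map $\delta\mapsto(X_\varepsilon^jG_\varepsilon[\delta](y^0))_{j<m}$ is injective for $\varepsilon=0$, and hence for some small $\varepsilon\ne0$, which we fix.

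Let $Ug=g\circ(\mathrm{id}+hX_\varepsilon)$. For analytic $g$, induction gives $(U-I)^jg=h^j(X_\varepsilon^jg+O(h))$. Also $g(y^t)=\sum_j\binom tj(U-I)^jg(y^0)$. The divided difference of $t\mapsto g(y^t)$ at $t_0,\dots,t_j$ is therefore $h^j(X_\varepsilon^jg(y^0)/j!+O(h))$. Injectivity follows for small $h$.
\end{proof}

\subsection{Three Rank Statements}

When $d\ge2N+1$, let $\pi:\R^d\to\R^{2N+1}$ keep the coordinates $1,\dots,2N$ and $d$.

\begin{lemma}\label{lem:rank}
Every generic orbit has the following properties.
\begin{enumerate}
\item[(a)] If $\delta\in\cA$ satisfies $\delta(x^t)\wedge v_i(x^t)=0$ at $4d+1$ distinct times, then $\delta\in\R v_i$.
\item[(b)] If $\delta_1,\dots,\delta_N\in\cA$ satisfy $\sum_iD_{v_i}[\delta_i](x^t)=0$ for all $t<T_0$, then $\delta_i\in\R v_i$ for all $i$.
\item[(c)] Let $d\ge2N+1$. If affine maps $\delta_1,\dots,\delta_N:\R^d\to\R^{2N+1}$ satisfy
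\[
\sum_i q_i(x^t)^{-1/2}\,\delta_i(x^t)\in\spn\{\pi v_1(x^t),\dots,\pi v_N(x^t)\}\qquad\text{for all }t<T_0,
\]
then every $\delta_i$ lies in $\spn\{\pi v_1,\dots,\pi v_N\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (c), the vectors $\pi v_i(x^t)$ are linearly independent because $(\theta,x^t)$ is generic. So the hypothesis says that the exterior product of the sum with $\bigwedge_i\pi v_i(x^t)$ vanishes. Each part thus asserts that a linear system with coefficients in some $R_t$ has only its obvious solutions. By Lemma~\ref{lem:tower}, it suffices to attain the corresponding rank on one orbit, and we obtain that orbit from Lemma~\ref{lem:transfer}. Let $\cH$ be a complement of $\R v$ in $\cA$.

\emph{(a)} Take $\theta_\varepsilon=(v,\dots,v)$ and $G_\varepsilon[\delta]=\delta\wedge v$ for $\delta\in\cH$. For $\delta\ne0$, Lemma~\ref{lem:rigid} and~\eqref{eq:order} show that the order of vanishing is at most $4d$.

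\emph{(b)} Put $v_\tau=v+\tau e_1$ and $q_\tau=v_\tau\cdot v_\tau$, and give client $i$ the map $v_\tau$ with $\tau=i\varepsilon$. Replace the $N$ operators $D_{v_\tau}$, $\tau=\varepsilon,\dots,N\varepsilon$, by their divided differences in $\tau$ of orders $k=0,\dots,N-1$, multiplied by $k!$. For $\varepsilon\ne0$ this is an invertible change of the unknowns in $\cH^N$. The result is analytic in $\varepsilon$, and at $\varepsilon=0$ it equals
\[
G=\sum_{k\le K}\partial_\tau^kD_{v_\tau}[\delta_k]\big|_{\tau=0},
\]
where $K\le N-1$ is the largest index with $\delta_K\ne0$. Here $q^{K+3/2}G$ is a polynomial of degree at most $2K+3\le3N-1$. By~\eqref{eq:order}, it suffices to show that it does not vanish identically on the curve.

Suppose that it does. Put $r=-\partial_\tau q_\tau|_{\tau=0}=2x_1$, which is nonzero at the roots. Write $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$. For $\alpha>0$ we have the polynomial congruence
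\begin{equation}\label{eq:pole}
q^{\alpha+k}\,\partial_\tau^kq_\tau^{-\alpha}\big|_{\tau=0}\equiv(\alpha)_k\,r^k\pmod q .
\end{equation}
It gives $q^{K+3/2}G\equiv-(3/2)_K\,r^K(v\cdot\delta_K)v\pmod q$. So $v\cdot\delta_K=0$ at the roots. Next,
\[
D_{v_\tau}[\delta]\wedge v=q_\tau^{-1/2}\,\delta\wedge v-\tau\,q_\tau^{-3/2}(v_\tau\cdot\delta)\,e_1\wedge v .
\]
Hence $q^{K+1/2}G\wedge v$ is a polynomial, and it also vanishes on the curve. Modulo $q$ and $v\cdot\delta_K$, it equals $(1/2)_K\,r^K\,\delta_K\wedge v$. So $\delta_K\wedge v=0$ at the roots. By Lemma~\ref{lem:rigid}, this contradicts $\delta_K\in\cH\setminus\{0\}$.

\emph{(c)} Put $v^{(0)}=v$ and $v^{(l)}(x)=x_{2l+1}e_{2l+1}+e_{2l+2}$ for $1\le l<N$. Now let $v_\tau=\sum_{l<N}\tau^lv^{(l)}$ and $q_\tau=v_\tau\cdot v_\tau$, and again use $\tau=i\varepsilon$ for client $i$. By the Vandermonde formula, for $\varepsilon\neq0$ the exterior product of the $N$ projected client maps is a nonzero multiple of $\Pi=\bigwedge_l\pi v^{(l)}$. Restrict the unknowns to a complement of $\spn\{\pi v^{(l)}\}$. Taking divided differences as in (b), we arrive at
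\[
G=\Pi\wedge\sum_{k\le K}\delta_k\,\partial_\tau^kq_\tau^{-1/2}\big|_{\tau=0},\qquad K\le N-1,\quad\delta_K\notin\spn\{\pi v^{(l)}\}.
\]
The polynomial $q^{K+1/2}G$ has degree at most $N+1+2K\le3N-1$. Again it suffices to show that it does not vanish identically on the curve.

Suppose that it does. Now~\eqref{eq:pole} holds with $r=-2v\cdot v^{(1)}$. On the curve, $r=-2\xi s^7(5\xi s^3+7)$, which is nonzero at the roots for small $\xi$. Hence $\Pi\wedge\delta_K=0$ at the roots. As $\Pi\ne0$ there, the value of $\delta:=\delta_K$ at each root is a linear combination of the values of the $\pi v^{(l)}$.

Write $\delta^j$ and $v^j$ for coordinate $j$ on the curve. In coordinates $1,2,d$, only $v^{(0)}$ is nonzero. So $\delta^1v^2-\delta^2v^1$ and $\delta^2v^d-\delta^dv^2$ vanish at the $4d$ roots. Their exponents of $s$ lie in $[-2,2d+2]$ and $[2,4d-2]$ respectively. Since $d\ge5$, both vanish identically. Thus $\delta^j=\mu(s)v^j$ for $j=1,2,d$, where $\mu$ is a Laurent polynomial. Both $\mu s^{-1}$ and $\mu s^{2d-1}$ have exponents in $[-1,2d-1]$, so $\mu$ is constant.

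Subtract $\mu\pi v$ from $\delta$. At each root, $\delta$ is now a combination of the $\pi v^{(l)}$ with $l\ge1$. So $\delta^{2l+1}-x_{2l+1}\delta^{2l+2}$ vanishes at the roots. Its exponents lie in $[-1,4d-4]$, so it vanishes identically. A nonconstant term of $\delta^{2l+2}$ has an odd exponent. It would produce a positive even exponent in $\delta^{2l+1}$, which is impossible. Hence each $\delta^{2l+2}$ is constant, and $\delta\in\spn\{\pi v^{(l)}\}$. This is a contradiction.
\end{proof}

\subsection{The Degree of a False Explanation}

Let $\theta\in\Theta$ with $(\theta,x^0)$ generic. Let $\theta'\in\Theta$ satisfy $x^{t+1}=\Psi_{\theta'}(x^t)$ for $t<T$, where $T\ge T_0$. Rescale so that $\tr M_j'=1$ for all $j$, and mark the quantities of $\theta'$ by primes.

Let $J$ be the set of $i$ such that no $v_j'$ is a multiple of $v_i$, and let $n=|J|$. The $v_i$ are pairwise non-proportional. So we can relabel $\theta'$ in such a way that $v_i'$ is a multiple of $v_i$ for every $i\notin J$. These multiples are positive, and cancelling the corresponding terms gives
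\begin{equation}\label{eq:round}
\sum_{j\in J}u_j'(x^t)=\sum_{i\in J}u_i(x^t)=:U_t\qquad(t<T).
\end{equation}
Our goal is to show that $n=0$. Suppose that $n\ge1$.

A direct use of B\'ezout's inequality would involve about $nd^2/2$ unknown coefficients. When $d$ is large compared with $N$, we avoid this cost by first solving for only $2N+1$ coordinates.

\begin{lemma}\label{lem:degree}
The coefficients of $(v_j')_{j\in J}$ generate an extension of $E_{T_0}$ of degree at most $2^{25nNd}$.
\end{lemma}
\begin{proof}
\emph{Step 1: Lemma~\ref{lem:rank} applies to $\theta'$.} By Lemma~\ref{lem:rank}(b), the Jacobian of $(\theta,x^0)\mapsto(x^0,\dots,x^{T_0})$ has an $N$-dimensional kernel. So $\Bbbk(x^0,\dots,x^{T_0})$ has transcendence degree $d+N(p-1)$ over $\Bbbk$. These iterates are algebraic over $\Bbbk(\theta',x^0)$, and the normalized pair $(\theta',x^0)$ has exactly $d+N(p-1)$ free coordinates. These coordinates are therefore algebraically independent. Multiplying the $v_j'$ by further independent positive numbers gives a generic pair with the same orbit. The conclusions of Lemma~\ref{lem:rank} are unaffected by this rescaling.

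\emph{Step 2: There are an extension $E'$ of $E_{T_0}$ of degree at most $2^{9nNd}$, and a subspace $\cB\subset\cA$ defined over $E'$, such that $\dim\cB\le2Nd$ and $v_j'\in\cB$ for all $j\in J$.}

If $d\le2N$, then $p\le2Nd$, and we take $\cB=\cA$ and $E'=E_{T_0}$. Let $d\ge2N+1$, and put $\rho_{j,t}'=q_j'(x^t)^{-1/2}$. We first note that, for scalar affine functions $\varphi_j$,
\begin{equation}\label{eq:scalar}
\sum_{j\in J}\rho_{j,t}'\,\varphi_j(x^t)=0\ \text{ for all }t<T_0\quad\Longrightarrow\quad\varphi_j=0\ \text{ for all }j\in J .
\end{equation}
Indeed, Lemma~\ref{lem:rank}(c) puts $\varphi_jy$ in one $N$-dimensional space for all $y\in\R^{2N+1}$, which forces $\varphi_j=0$.

Consider the following quadratic system over $E_{T_0}$, whose unknowns are affine maps $\omega_j:\R^d\to\R^{2N+1}$ and scalars $\rho_{j,t}$:
\begin{equation}\label{eq:sub}
\sum_{j\in J}\rho_{j,t}\,\omega_j(x^t)=\pi U_t\qquad(t<T_0).
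\end{equation}
It has $n(2N+1)(d+1)+nT_0\le9nNd$ scalar unknowns, and $(\pi v',\rho')$ is a solution. The group $\mathrm{GL}_n$ preserves the equations, acting by $(\omega,\rho_t)\mapsto(g\omega,g^{-\top}\rho_t)$.

Let $(\delta,\dot\rho)$ solve the linearization of~\eqref{eq:sub} at $(\pi v',\rho')$, that is,
\[
\sum_{j\in J}\rho_{j,t}'\,\delta_j(x^t)+\sum_{j\in J}\dot\rho_{j,t}\,\pi v_j'(x^t)=0\qquad(t<T_0).
\]
Lemma~\ref{lem:rank}(c) gives $\delta_j=\sum_{l\in[N]}\beta_{jl}\pi v_l'$ for constants $\beta_{jl}$. The vectors $\pi v_l'(x^t)$ are linearly independent. So for $l\notin J$ we get $\sum_j\rho_{j,t}'\beta_{jl}=0$ for all $t<T_0$, and then $\beta_{jl}=0$ by~\eqref{eq:scalar}. For $l\in J$ we get $\dot\rho_{l,t}=-\sum_j\rho_{j,t}'\beta_{jl}$. Hence $(\delta,\dot\rho)$ is tangent to the $\mathrm{GL}_n$-orbit.

The coefficient matrix of $(\pi v_j')_{j\in J}$ has an invertible $n\times n$ submatrix. Add to~\eqref{eq:sub} the requirement that this submatrix of $\omega$ be the identity. Exactly one point $(g\pi v',g^{-\top}\rho')$ of the orbit satisfies the enlarged system. The linearization there has only the zero solution, so the point is isolated. By B\'ezout's inequality, it generates an extension $E'$ of degree at most $2^{9nNd}$.

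Now put $w=g\,(v_j')_{j\in J}$. These affine maps solve $\sum_j(g^{-\top}\rho_t')_j\,w_j(x^t)=U_t$ for $t<T_0$. This is a linear system over $E'$, and its solution is unique by~\eqref{eq:scalar}. So $w$ is defined over $E'$, and we take $\cB=\spn\{w_j\}$.

\emph{Step 3: The remaining unknowns.} Consider unknown maps $\tilde v_j\in\cB$, with linear parts $\tilde M_j$, and unknown scalars $\rho_{j,t}$, subject to
\[
\tr\tilde M_j=1,\qquad\rho_{j,t}^2\;\tilde v_j(x^t)\cdot\tilde v_j(x^t)=1,\qquad\sum_{j\in J}\rho_{j,t}\,\tilde v_j(x^t)=U_t\qquad(j\in J,\ t<T_0).
\]
This system is defined over $E'$. It has degree at most $4$ and at most $8nNd$ scalar unknowns. One solution is $\tilde v_j=v_j'$ and $\rho_{j,t}=q_j'(x^t)^{-1/2}$. In its linearization there, the second group of equations determines $\dot\rho$ from the variations $\delta_j$ of the maps. The third group then reads $\sum_jD_{v_j'}[\delta_j](x^t)=0$. Lemma~\ref{lem:rank}(b) gives $\delta_j\in\R v_j'$, and the trace condition gives $\delta_j=0$. So the solution is isolated, and its degree over $E'$ is at most $4^{8nNd}$. Multiplying the two degree bounds proves the lemma.
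\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $T_0\le t\le T$, let $L_t$ be the field generated over $E_t$ by the coefficients of $(v_j')_{j\in J}$. Write $[L_{t+1}:L_t]=2^{N-\alpha_t}$ with $\alpha_t\ge0$. By Lemma~\ref{lem:tower},
\[
[L_T:L_{T_0}]\,[L_{T_0}:E_{T_0}]\ge[E_T:E_{T_0}]=2^{N(T-T_0)} .
\]
Lemma~\ref{lem:degree} therefore gives
\begin{equation}\label{eq:budget}
\sum_{t=T_0}^{T-1}\alpha_t\le25nNd .
\end{equation}

Fix $t$ with $T_0\le t<T$. For $i,j\in J$, the vectors $v_i(x^t)$ and $v_j'(x^t)$ have entries in $L_t$. Group the $2n$ terms of~\eqref{eq:round} by the class of $q_i(x^t)$ or $q_j'(x^t)$ in $L_t^\times/(L_t^\times)^2$. By Kummer theory, \eqref{eq:round} holds separately within each class.

The classes of all $N$ numbers $q_i(x^t)$ span a space of dimension $N-\alpha_t$. So those with $i\in J$ occupy at least $n-\alpha_t$ distinct classes. At least $n-2\alpha_t$ classes then contain exactly one true term $u_i(x^t)$. This term is nonzero, so each such class contains a primed term. There are only $n$ primed terms, so at least $2(n-2\alpha_t)-n=n-4\alpha_t$ of these classes contain exactly one. Hence $u_i(x^t)=u_j'(x^t)$ for at least $n-4\alpha_t$ pairs $(i,j)\in J^2$.

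For $i\in J$, no $v_j'$ is a multiple of $v_i$. By Lemma~\ref{lem:rank}(a), each pair $(i,j)$ therefore occurs in at most $4d$ rounds. Summing over $t$ and using~\eqref{eq:budget}, we obtain
\[
n(T-T_0)-100nNd\le4dn^2\le4nNd .
\]
Thus $n\ge1$ implies $T\le110Nd$. For larger $T$ we have $n=0$, so $\theta'$ is equivalent to $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Keep $x^0$ fixed. Near $\theta$, the $T$ rounds remain saturated and the map $\theta'\mapsto(x^1,\dots,x^T)$ is analytic. By Lemma~\ref{lem:tower}, its rank is maximal at $\theta$, and hence locally constant. Its fiber through $\theta$ is then locally a manifold of dimension at least $Np-Td$. This exceeds $N$, because $Td<Nd(d+2)/2\le N(p-1)$. Each equivalence class lies in a finite union of $N$-dimensional linear spaces. So the fiber meets uncountably many classes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
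For small $\zeta$, the problem $\theta$ is feasible and has residual $O(\zeta)$. The feasible maps $\Psi_{\theta'}$ are uniformly Lipschitz near the observed points, so
\[
\max_t\norm{\Psi_{\hat\theta}(x^t)-\Psi_\theta(x^t)}=O(\zeta).
\]
By compactness and Theorem~\ref{thm:main}(i), the trace-normalized $\hat\theta$ converges to the trace-normalized $\theta$ after relabeling. By Lemma~\ref{lem:rank}(b), the map $\theta'\mapsto(\Psi_{\theta'}(x^t))_t$ has an injective derivative there on the set $\{\tr M_i'=1\text{ for all }i\}$. So the normalized parameters differ by $O(\zeta)$, and so do the minimizers $a_i=M_i^{-1}b_i$.
\end{proof}

\end{document}
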